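# Provable Expert Distillation without a Deterministic Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert distillation trains an expert that sees the hidden state, and then fits a student that sees only observations. It is known to be efficient when the state can be decoded from the history, and to fail in general. We ask how much of this failure is avoidable: *can one efficiently follow the expert almost as well as the best student does?* The usual objective loses a factor linear in the number of agents. We give a polynomial-time algorithm whose probability of departing from a deterministic expert is at most $2+\epsilon$ times the smallest possible. It works for any horizon, number of agents, emissions and information structure, and needs no communication or shared randomness. In cooperative tasks with relative action gap $\Delta$, its regret against the privileged optimum is at most $(2+\epsilon)/\Delta$ times that of the best executable policy. Both guarantees hold for unknown models, up to a small additive error, with polynomially many privileged episodes. The factors $2$ and $2/\Delta$ are optimal, given the factor-two hardness of vertex cover.

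## 1 Introduction

A simulator usually knows more than the agent that it trains. *Expert distillation* exploits this privileged information by solving the fully observable problem first and then teaching a partially observing student to copy the solution [3]. With several agents, one centralized expert teaches many decentralized students [7].

Cai, Liu, Oikonomou and Zhang [1] formalized this paradigm. They showed that its standard objective can produce a suboptimal policy even in an observable POMDP. They also proved polynomial sample and time bounds under their *deterministic filter condition*, which says that every agent can recover the state exactly.

Outside that condition, a student can fail for two different reasons. The observations may be too poor for *any* student to follow the expert. Alternatively, a good student may exist that distillation does not find. Only the second failure can be repaired by a better algorithm, and it is not obvious that it can be repaired efficiently. Finding the best student is a partially observable planning problem, and such problems are PSPACE-hard for one agent [4] and NEXP-hard for two [5]. We determine how closely the best student can be approximated in polynomial time.

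**Contributions.** Let $L^\star$ be the least probability, over all students, of ever departing from the expert. We first show that KL distillation along the expert's trajectories has approximation ratio exactly $n+1$ for $n$ agents with perfect recall. No choice of divergence or behavior policy removes the dependence on $n$ (Section 3).

Our main result is an algorithm, *distillation by cancellation*, with ratio $2+\epsilon$ in every model (Section 4). It yields a learning guarantee for decentralized POMDPs with polynomial sample and time complexity, and with no assumption of observability, decodability or information sharing. Finally, we prove matching lower bounds, and show that the result has no analogue for equilibria (Section 5).

| Method | Setting | Probability of departing |
|---|---|---|
| Decode the state, then act [1] | deterministic filter, so $L^\star=0$ | $\eta$ |
| Sample a state from the belief, then act [2] | one agent | at most twice the sum of $H$ decoding errors; can be about $HL^\star$ |
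| KL distillation (Theorem 3.1) | perfect recall | $(n+1)L^\star$, tight |
| **Cancellation (Theorem 4.3)** | **unrestricted** | $(2+\epsilon)L^\star+\eta$ |
| Any efficient method (Theorem 5.1) | unrestricted | no ratio below $2$ unless $\mathsf{NP}=\mathsf{RP}$ |

*Table 1: Guarantees for following a privileged expert. Here $H$ is the horizon and $\eta$ is the learning error.*

### 1.1 Related Work

**Distillation under partial observability.** The gap between a privileged expert and its student is well documented [6, 7]. The closest theoretical work after [1] is by Song, Rohatgi, Singh and Bagnell [2], who control a single student's error through per-step decoding or action-prediction errors. Related bounds cover certainty-equivalent policies [8] and decentralized imitation [9].

Such bounds do not compare with the best student. For example, let the expert repeat an unobserved bit that equals $1$ with probability $p\ll 1/H$. Then $L^\star=p$, whereas sampling a state from the belief at each step departs with probability about $Hp$.

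Rohatgi et al. [10] study approximation ratios for imitation with a misspecified policy class, and find a barrier linear in $H$ for next-token prediction. Our students are limited only by their information.

**Sources of the techniques.** Theorem 3.1 is a sequential, multi-agent form of the classical bounds on guessing by posterior sampling [11, 12]. Weighting an imitation objective by reward is also an old idea [13].

Passing from conflicts to vertex cover is standard; see, for example, [14]. Removing equal weight from both ends of an edge is the argument of Bar-Yehuda and Even [15]. Our recursion is modeled on the local simulation of greedy matching by Nguyen and Onak [16], whose average cost was bounded by Yoshida, Yamamoto and Ito [17] and by Behnezhad [18]. Their bounds depend on the degrees, which are exponential here. We use a version driven by independent conditional samples and give a self-contained analysis. Recursive conditional simulation has also been used for online stochastic packing [19].

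## 2 Preliminaries

### 2.1 Partially Observable Teams with Privileged Information

**Model.** There are $n$ agents and $H$ steps. At step $h$, the state $s_h$ emits a joint observation $o_h=(o_{i,h})_i\sim\mathbb O_h(\cdot\mid s_h)$. The agents choose $a_h=(a_{i,h})_i$ and receive a common reward $r_h(s_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

All spaces are finite and may depend on $h$. Let $S$, $O$ and $A$ bound the numbers of states, joint observations and joint actions at a step. As in [1], rewards are known, and states are visible during training only.

**Students.** The *view* $\tau_{i,h}$ of agent $i$ at step $h$ is an arbitrary fixed sublist of the coordinates of $(o_{1:h},a_{1:h-1})$. This covers private histories, delayed sharing and finite memory. The agents have *perfect recall* if $\tau_{i,h}$ always contains $\tau_{i,h-1}$ and $a_{i,h-1}$.

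A *student* $\sigma$ chooses each $a_{i,h}$ from $\tau_{i,h}$ and a random seed. We compete against all students, including those that share seeds or are computationally unbounded. The students we construct use only independent private coins.

**Experts and loss.** An *expert* $\pi^E$ maps each pair $(h,s)$ deterministically to a joint action. Let $\mu$ be the law of its trajectory $\zeta=(s_{1:H},o_{1:H},a_{1:H})$. Feed a student the views in $\zeta$, and let $\theta$ be the first step at which some agent chooses differently from the expert, or $\infty$ if there is none. Given weights $w_h(s)\in[0,1]$, define

$$L(\sigma)=\mathbb E\Big[\sum_{\ell=\theta}^{H}w_\ell(s_\ell)\Big],\qquad L^\star=\min_\sigma L(\sigma),\qquad W=\max\Big\{1,\ \sum_h\max_s w_h(s)\Big\}.$$

We use two choices of weights.

- **Imitation weights:** $w_H\equiv1$ and all other weights are zero. Then $W=1$. A real run of $\sigma$ agrees with the expert's run until $\theta$, so $L(\sigma)$ is the probability that it ever departs from the expert.
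- **Reward weights:** $w_h(s)=r_h(s,\pi^E_h(s))$. Then $W\le H$.

**Regret.** Write $v(\cdot)$ for expected total reward. Let $v^\star$, $V^\star$ and $Q^\star$ be the optimal values of the fully observable MDP. Set $\mathrm{Reg}(\sigma)=v^\star-v(\sigma)$. Its minimum over students, $\mathrm{Reg}^\star$, is the value that must be given up along with the privileged information.

**Definition 2.1 (Relative gap).** The model has *relative gap* $\Delta\in(0,1]$ if some deterministic optimal policy $\pi^\star$ of the MDP satisfies
$$Q^\star_h(s,a)\le(1-\Delta)V^\star_h(s)$$
for every $(h,s)$ that $\pi^\star$ can visit and every $a\ne\pi_h^\star(s)$.

An ordinary action gap $g$ gives relative gap $g/H$. If a mistake forfeits all remaining reward, then $\Delta=1$. Only our statements about regret use this definition.

**Lemma 2.2.** With reward weights, every student satisfies $v(\sigma)\ge v(\pi^E)-L(\sigma)$. If the model has relative gap $\Delta$, then also
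$$L(\sigma)\le\frac{\mathrm{Reg}(\sigma)+\mathrm{Reg}(\pi^E)}{\Delta}.$$

### 2.2 Distillation as a Labeling Problem

A *labeling problem* consists of a distribution $\nu$ with finite support $X$, and $m$ *sites*. Each site $k$ assigns to each $x\in X$ a view $z_k(x)$ and a label $a_k(x)$. It also has a default label. A *rule* $g$ is a family of possibly random maps $g_k$ from views to labels. Define
$$\mathrm{err}(g)=\mathbb P_{x\sim\nu}\big[\exists k:\ g_k(z_k(x))\ne a_k(x)\big],\qquad \mathrm{opt}=\min_g\mathrm{err}(g).$$
By averaging, a deterministic rule attains the minimum. A *conditional sample* is a draw from $\nu(\cdot\mid z_k=z)$.

Let $Z=\mathbb E_\mu\sum_\ell w_\ell(s_\ell)$. We assume $Z>0$, since otherwise every student has zero loss. Take as points the pairs $x=(\ell,\zeta)$, with
$$\nu(\ell,\zeta)=\mu(\zeta)\,w_\ell(s_\ell)/Z.$$
There are $m=nH$ sites $(i,h)$. If $h\le\ell$, the site has view $\tau_{i,h}$ and label $a_{i,h}$, both read from $\zeta$. If $h>\ell$, it has a special view $\bot$ and the default label. A student becomes a rule by answering the default label on $\bot$.

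**Lemma 2.3.** In this labeling problem, $L(\sigma)=Z\cdot\mathrm{err}(\sigma)$ and $L^\star=Z\cdot\mathrm{opt}$. Given the model, one can compute the probability of a view, and draw a conditional sample, in time $\mathrm{poly}(n,H,S,O)$.

Running times count arithmetic operations and draws from explicitly listed distributions. For rational inputs all numbers have polynomial bit length, and simulating the draws with fair coins adds an exponentially small error. Both lemmas are proved in Appendix B.

## 3 Revisiting the Distillation Objective

The objective in [1, §3.1] is an expected $f$-divergence between the expert's and the student's actions, on trajectories from a behavior policy. Choose the KL divergence, and let the expert be the behavior policy. Weight each term by $c_h(s)=\mathbb E_\mu[\sum_{\ell\ge h}w_\ell(s_\ell)\mid s_h=s]$. The objective becomes

$$\min_\sigma\ \sum_{i,h}\mathbb E_\mu\Big[c_h(s_h)\log\frac1{\sigma_{i,h}(a_{i,h}\mid\tau_{i,h})}\Big],\tag{3.1}$$

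where each decision is randomized independently. With imitation weights $c_h\equiv1$, so this is ordinary behavior cloning.

**Theorem 3.1.** Under perfect recall, every minimizer $\sigma$ of (3.1) satisfies $L(\sigma)\le(n+1)L^\star$. The factor $n+1$ is tight.

For a single agent with full memory, the ratio is therefore $2$ at every horizon. In particular, the counterexample of [1] has $\Delta=1$, so reward weights bring its regret within a factor $2$ of the optimum. For teams, however, the loss cannot be removed by tuning the objective.

**Proposition 3.2 (Pitfall of agent-by-agent distillation).** For every $n$ there is a model with $H=1$, $\Delta=1$ and $L^\star\le 2/(n+2)$ in which the following holds. Take any behavior policy, and any $f$-divergence that is finite at full-support students and vanishes only on equal arguments. If each agent minimizes its own expected divergence from the expert, then
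$$L(\sigma)\ge\frac{n}{2(n+2)}.$$

In this example one rare state misleads all the agents. Each agent gives up a different part of the distribution to accommodate it, although the team should give up that one state. We defer both proofs to Appendix C.

## 4 Provably Efficient Distillation by Cancellation

### 4.1 Cancelling Conflicting Trajectories

Two points *conflict* at site $k$ if they have the same view there but different labels. A deterministic rule fails on at least one of them. Conversely, a single rule can label any conflict-free set correctly. Hence $\mathrm{opt}$ is the minimum weight of a vertex cover of the conflict graph.

This graph is exponentially large, and the agents must act consistently on it without communicating. We therefore replace the cover by a soft reweighting that each agent can sample on its own. Define the operator
$$(Kf)(x)=\frac1m\sum_{k=1}^m\ \mathbb E_{y\sim\nu(\cdot\mid z_k=z_k(x))}\big[\mathbf 1\{a_k(y)\ne a_k(x)\}\,f(y)\big]$$
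and the *survival probabilities*
$$q_0=1,\qquad q_{t+1}=q_t\,(1-Kq_t).\tag{4.1}$$
Each round removes equal mass from the two sides of each conflict. The students then imitate only the surviving distribution, which is proportional to $q_T\nu$. Since $q_T$ is a fixed function, they need no shared randomness.

We never compute $q_T$. The procedure $\mathrm{Survive}(x,t)$ in Algorithm 1 instead flips a coin of bias $q_t(x)$. In round $j$ it draws an opponent $y$. It eliminates $x$ if $y$ conflicts with $x$ and survives $j$ rounds in a fresh recursive call.

The depth $T$ will be polynomial, so one might expect this recursion to take exponential time. Part (iii) of the next lemma shows that the average number of calls is at most linear. Let $C_t(x)$ be the expected number of calls made by $\mathrm{Survive}(x,t)$, including the initial call. Write $\langle f,g\rangle=\mathbb E_\nu[fg]$.

**Lemma 4.1 (Cancellation).** For every $T\ge1$, the removed mass $\rho=1-\mathbb E_\nu q_T$ and the cost $C_T$ satisfy:

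(i) $\rho\le2\,\mathrm{opt}$;

(ii) $\langle q_T,Kq_T\rangle\le\rho/T$;

(iii) $\mathbb E_\nu C_T\le1+T\langle1,K1\rangle\le1+2T\,\mathrm{opt}$.

The number of nested calls in (iii) is proportional to $\mathrm{opt}$. We can therefore impose a hard time limit and keep a purely multiplicative guarantee.

**Theorem 4.2 (Known model).** Let $\epsilon\in(0,1]$. In every labeling problem, running Algorithm 1 independently at each site gives error at most $(2+\epsilon)\,\mathrm{opt}$. Each site draws $O((m/\epsilon)^6)$ conditional samples in the worst case.

Consequently, for every model, information structure, expert and choice of weights, the resulting student satisfies
$$L(\sigma)\le(2+\epsilon)L^\star$$
and computes each action in time $\mathrm{poly}(n,H,S,O,1/\epsilon)$.

### 4.2 Learning with Privileged Information

Algorithm 1 uses the model only through the expert's trajectory law. Privileged episodes let us estimate this law by counting, with no further exploration (Algorithm 2).

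**Theorem 4.3 (Unknown model).** Let $\epsilon,\eta,\delta\in(0,1)$, and let an expert be given. Algorithm 2 uses
$$O\!\left(\frac{W\,HS(S+O)\log(2/\delta)}{\epsilon\,\eta}\right)$$
episodes of the expert. With probability at least $1-\delta$, it outputs a student with
$$L(\sigma)\le(2+\epsilon)L^\star+\eta.$$
Training and execution take time $\mathrm{poly}(n,H,S,O,1/\epsilon,1/\eta,\log(1/\delta))$.

Learning the expert as well gives a guarantee for the whole teacher–student pipeline.

**Theorem 4.4 (End-to-end learning).** Consider an unknown model with a known relative gap $\Delta$, and any information structure. With privileged information during training, one can learn a student such that, with probability at least $1-\delta$,
$$\mathrm{Reg}(\sigma)\le\frac{2+\epsilon}{\Delta}\,\mathrm{Reg}^\star+\eta.$$
The sample and time complexities are $\mathrm{poly}(n,H,S,A,O,1/\Delta,1/\epsilon,1/\eta,\log(1/\delta))$.

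Under the deterministic filter condition, $L^\star=0$ for every expert. Theorem 4.3 and Lemma 2.2 then give $v(\sigma)\ge v(\pi^E)-\eta$ without any gap. Thus the guarantee of [1, §4], for deterministic experts, is the zero-loss case of Theorem 4.3. The proofs for this section are in Appendix D.

## 5 Limits of Efficient Distillation

We use the following two results.

- **Fact A.** For every fixed $\kappa<2$, approximating minimum vertex cover within factor $\kappa$ is NP-hard, even on unweighted graphs. This is the main theorem of the recent preprint [21]. Factor-two hardness was previously known under the Unique Games Conjecture [22].
- **Fact B** [23, 24]. For every fixed $\xi>0$, one can map a Boolean formula in polynomial time to a two-prover one-round game with a constant number of answers. The game has value $1$ if the formula is satisfiable, and at most $\xi$ otherwise.

In this section, an *efficient* algorithm is a randomized polynomial-time algorithm that succeeds with probability at least $2/3$ and whose output policy runs in polynomial time.

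**Theorem 5.1 (The factor $2/\Delta$ is optimal).** Fix a rational $\Delta\in(0,1]$ and $\kappa<2$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient algorithm, given a model with relative gap $\Delta$ and given $1/\eta$ in unary, finds a student with
$$\mathrm{Reg}(\sigma)\le\frac\kappa\Delta\,\mathrm{Reg}^\star+\eta.$$
This holds for two memoryless agents, and also for an unrestricted number of agents with perfect recall.

When $\Delta=1$, regret in the hard instances equals the probability of departing from the expert. Hence the factor $2$ in Theorems 4.2 and 4.3 is optimal as well.

Cai et al. [1, §7.1] also distill equilibria, which requires accuracy under unilateral deviations. Consider a deterministic Markov Nash equilibrium $\pi^E$ of a fully observed two-agent game. Call it *$\xi$-imitable* if each agent $i$ has a student that disagrees with $\pi_i^E$ with probability at most $\xi$, on the trajectories of $\pi_i^E$ against every student of the opponent.

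**Proposition 5.2 (No analogue for equilibria).** Fix any $\xi>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient algorithm finds a $1/5$-Nash equilibrium in every partially observable zero-sum game with perfect recall, even when it is given the model and a $\xi$-imitable expert.

Both proofs are in Appendix E.

## 6 Concluding Remarks

Efficient distillation does not need a decodable state. Whenever some student can follow the expert with small loss, a student with about twice that loss can be learned in polynomial time, and this factor is optimal in general.

The guarantee is informative when $L^\star$ is small. It does not address tasks in which good students must act very differently from the expert, for instance to gather information. We have treated deterministic experts, and our sample bound depends on the number of joint observations. The best ratio for a *fixed* number of agents with perfect recall remains open.

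---

# Supplementary Materials

## A Collection of Algorithms

**Algorithm 1: Distillation by cancellation.** Set $R=\lceil6m/\epsilon\rceil$ and $T=R^2$. Every draw uses fresh randomness.

```
Survive(x, t):
    for j = 0, ..., t-1:
        draw a uniform site k, and y ~ ν( · | z_k = z_k(x))
        if a_k(y) ≠ a_k(x):
            if Survive(y, j): return false        # a nested call
    return true

Act(k, z):                                        # site k sees view z
    if z has probability zero: return the default label
    repeat R times:
        draw y ~ ν( · | z_k = z)
        if Survive(y, T): return a_k(y)
    return the default label
```

If the total number of nested calls would exceed $R^4$, Act stops and returns the default label.

**Algorithm 2: Learning the student.** Set $J=\lceil\log_2(2/\delta)\rceil$. The sample sizes $N$ and $M$ are chosen in Appendix D.

1. For each $j\in[J]$, collect $N$ expert episodes with states. Estimate the initial distribution, each $\mathbb T_h(\cdot\mid s,\pi_h^E(s))$ and each $\mathbb O_h(\cdot\mid s)$ by adding one to every count and normalizing.
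2. Let $\hat\mu_j$ be the resulting trajectory law. Let $\sigma_j$ be the student of Algorithm 1 for $\hat\mu_j$, with accuracy $\epsilon/2$.
3. Collect $M$ more expert episodes. Feed each episode to each $\sigma_j$ and record $\sum_{\ell\ge\theta}w_\ell(s_\ell)$. Return the student with the smallest average.

## B Missing Details in Section 2

**Proof of Lemma 2.2.** Couple all policies by drawing the environment's randomness independently in advance: the initial state, an observation for each $(h,s)$, and a successor for each $(h,s,a)$. The runs of two policies $\sigma$ and $\pi$ then agree until the first step $\theta(\sigma,\pi)$ at which their actions differ. Let $L_\pi(\sigma)$ be the expected reward that $\pi$ collects from that step onward. Thus $L=L_{\pi^E}$.

Before $\theta(\sigma,\pi^E)$, the student collects $v(\pi^E)-L(\sigma)$ in expectation. Its later rewards are nonnegative. This proves the first claim.

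Now let $\sigma$ be any policy, possibly state-dependent. Condition on $\theta(\sigma,\pi^\star)=h$, on the history so far, on $s_h=s$, and on the action $a$ chosen by $\sigma$. The expected remaining reward of $\pi^\star$ is $V_h^\star(s)$. That of $\sigma$ is at most $Q_h^\star(s,a)\le(1-\Delta)V_h^\star(s)$. Therefore
$$\mathrm{Reg}(\sigma)\ge\Delta\,L_{\pi^\star}(\sigma).\tag{B.1}$$

The runs of $\sigma$, $\pi^E$ and $\pi^\star$ all agree before $\min\{\theta(\sigma,\pi^\star),\theta(\pi^E,\pi^\star)\}$. Counting only the rewards before this step gives
$$v(\pi^E)-L(\sigma)\ge v^\star-L_{\pi^\star}(\sigma)-L_{\pi^\star}(\pi^E).$$
Since $v(\pi^E)\le v^\star$, we obtain $L(\sigma)\le L_{\pi^\star}(\sigma)+L_{\pi^\star}(\pi^E)$. Apply (B.1) to both terms. ∎

**Proof of Lemma 2.3.** A student errs on $(\ell,\zeta)$ exactly when $\theta\le\ell$. Hence
$$Z\cdot\mathrm{err}(\sigma)=\sum_\ell\mathbb E\big[w_\ell(s_\ell)\mathbf 1\{\theta\le\ell\}\big]=L(\sigma).$$
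The default label is always correct on $\bot$, so some optimal rule is a student. This gives $L^\star=Z\cdot\mathrm{opt}$.

For sampling, fix a site $(i,h)$, a view $z\ne\bot$ and an index $\ell\ge h$. Because $a_j=\pi_j^E(s_j)$, the event $\tau_{i,h}=z$ restricts each pair $(s_j,o_j)$ separately to some set $F_j$. The weight
$$\mu(\zeta)\,w_\ell(s_\ell)\prod_j\mathbf 1\{(s_j,o_j)\in F_j\}$$
is therefore a product of factors along a chain. The backward recursion for hidden Markov models computes its total mass, and a forward pass samples from it exactly. Draw $\ell\ge h$ in proportion to these masses, and then draw $\zeta$. For $z=\bot$, do the same with $\ell<h$ and no restrictions. ∎

## C Missing Details in Section 3

**Proof of Theorem 3.1.** By the Markov property, for $z\ne\bot$,
$$\nu(z_{i,h}=z,\ a_{i,h}=a)=\frac1Z\,\mathbb E_\mu\big[c_h(s_h)\mathbf 1\{\tau_{i,h}=z,\ a_{i,h}=a\}\big].$$
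So on every view of positive $\nu$-probability, a minimizer of (3.1) samples its label from the conditional law under $\nu$.

Let $p_{i,h}(x)>0$ be the conditional probability of the label of $x$ given its view at site $(i,h)$. Put $P_i=\prod_hp_{i,h}$. Then $1-\mathrm{err}(\sigma)=\mathbb E_\nu\prod_iP_i$.

Fix an optimal deterministic rule $g$ that answers the default on $\bot$. Let $B$ be the set on which it errs. For a fixed agent $i$, define $M_0=1$ and
$$M_h(x)=\prod_{j\le h}\frac{\mathbf 1\{g_{i,j}(z_{i,j}(x))=a_{i,j}(x)\}}{p_{i,j}(x)}.$$
On $\{z_{i,h}=\bot\}$ we have $M_h=M_{h-1}$. On $\{z_{i,h}=z\}$ with $z\neq\bot$, perfect recall makes $M_{h-1}$ constant, and the last factor has conditional mean at most $1$. Thus $\mathbb E_\nu M_h\le\mathbb E_\nu M_{h-1}$, and
$$\mathbb E_\nu[\mathbf 1_{B^c}/P_i]\le\mathbb E_\nu M_H\le1.$$

Hölder's inequality with $n+1$ equal exponents now gives
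$$(1-\mathrm{opt})^{n+1}=\nu(B^c)^{n+1}\le\mathbb E_\nu\Big[\prod_iP_i\Big]\prod_i\mathbb E_\nu\Big[\frac{\mathbf 1_{B^c}}{P_i}\Big]\le1-\mathrm{err}(\sigma).$$
Hence $\mathrm{err}(\sigma)\le(n+1)\,\mathrm{opt}$, and Lemma 2.3 gives the bound.

For tightness, let $H=1$. The agents see nothing, and the expert has each of them name a hidden bit that equals $1$ with probability $p<1/2$. Then $L^\star=p$ and $L(\sigma)=1-(1-p)^{n+1}-p^{n+1}$. The ratio tends to $n+1$ as $p\to0$. ∎

**Proof of Proposition 3.2.** The states are $0,1,\dots,n$. State $0$ has probability $2/(n+2)$, and each other state has probability $1/(n+2)$. Agent $i$ observes $\mathbf 1\{s\in\{0,i\}\}$, and the expert plays $a_i=\mathbf 1\{s=i\}$. The reward is $1$ for the expert's joint action and $0$ otherwise. Thus $\Delta=1$, and the two choices of weights coincide.

If each agent plays its observation, the team fails only in state $0$. So $L^\star\le2/(n+2)$.

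Since $H=1$, the behavior policy is irrelevant. If an agent assigns probability $p$ to the expert's action, the divergence equals
$$\varphi(p)=pf(1/p)+(1-p)f(0).$$
This function is convex, is positive for $p<1$, and vanishes at $1$. It is therefore strictly decreasing.

On observing $1$, agent $i$ plays $1$ with a probability $p$ that minimizes $2\varphi(1-p)+\varphi(p)$. The minimum is finite. If $p>1/2$, replacing $p$ by $1-p$ lowers the objective by $\varphi(1-p)-\varphi(p)>0$. Hence $p\le1/2$. The team thus fails with probability at least $1/2$ in each of the states $1,\dots,n$. ∎

## D Missing Details in Section 4

**Proof of Lemma 4.1.** The first $t$ rounds of $\mathrm{Survive}(x,t+1)$ are a run of $\mathrm{Survive}(x,t)$. The last round is reached only if that run returns true, and it makes a nested call only on a conflict. By induction, $\mathrm{Survive}(x,t)$ returns true with probability $q_t(x)$ as defined in (4.1), and
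$$C_0=1,\qquad C_{t+1}=C_t+q_t\,KC_t.\tag{D.1}$$

Draw a uniform site $k$, a point $x\sim\nu$, and $y\sim\nu(\cdot\mid z_k=z_k(x))$. Then
$$\langle f,Kg\rangle=\mathbb E\big[\mathbf 1\{a_k(x)\ne a_k(y)\}\,f(x)g(y)\big].$$
Given $k$, the pair $(x,y)$ is exchangeable, so $K$ is self-adjoint. It also preserves nonnegativity, and $K1\le1$. In particular, $0\le q_{t+1}\le q_t\le1$.

Let $B$ be the error set of an optimal deterministic rule, so that $\nu(B)=\mathrm{opt}$. Every conflicting pair has a member in $B$. By exchangeability, every $f\ge0$ satisfies
$$\langle f,Kf\rangle\le2\langle\mathbf 1_Bf,Kf\rangle.\tag{D.2}$$

*Part (i).* Since $q_t-q_{t+1}=q_tKq_t$, inequality (D.2) gives
$$\rho=\sum_{t<T}\langle q_t,Kq_t\rangle\le2\sum_{t<T}\langle\mathbf 1_B,q_t-q_{t+1}\rangle\le2\nu(B).$$

*Part (ii).* Each of the $T$ terms $\langle q_t,Kq_t\rangle$ in this sum is at least $\langle q_T,Kq_T\rangle$.

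*Part (iii).* Put $\lambda_t=Kq_t$, and define the test functions
$$u_t=1+(T-t)\lambda_t,\qquad 0\le t\le T.$$
Applying $K$ to (4.1) gives $\lambda_t-\lambda_{t+1}=K(q_t\lambda_t)\ge0$. For $t<T$ it follows that
$$
\begin{aligned}
u_t-u_{t+1}&=\lambda_t+(T-t-1)(\lambda_t-\lambda_{t+1})\\
&=K\big(q_t\,[1+(T-t-1)\lambda_t]\big)\\
&\ge K(q_tu_{t+1}),
\end{aligned}
$$
where the last step uses $\lambda_t\ge\lambda_{t+1}$. By (D.1), self-adjointness and $C_t\ge0$,
$$\langle u_{t+1},C_{t+1}\rangle=\langle u_{t+1}+K(q_tu_{t+1}),\,C_t\rangle\le\langle u_t,C_t\rangle.$$
Since $u_T=1$ and $C_0=1$, we conclude that
$$\mathbb E_\nu C_T\le\langle u_0,1\rangle=1+T\langle1,K1\rangle.$$
Finally, (D.2) with $f=1$ gives $\langle1,K1\rangle\le2\,\mathrm{opt}$. ∎

**Proof of Theorem 4.2.** First remove the limit on nested calls. Let each site run all $R$ trials and use the first survivor, or the default label if there is none. Write $q=q_T$, and let $e_k(x)$ be the probability that site $k$ errs on $x$.

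The probability that some site errs on $x$ is at most both $1$ and $\sum_ke_k(x)$. It is therefore at most their convex combination $1-q(x)+q(x)\sum_ke_k(x)$. The total error is thus at most
$$\rho+\sum_k\langle q,e_k\rangle.\tag{D.3}$$

A site can err only if some trial produces a survivor with the wrong label, or if no trial produces a survivor. Let $\alpha_k(x)=\mathbb E_\nu[q\mid z_k=z_k(x)]$, which is the probability that one trial produces a survivor. A union bound gives
$$\sum_ke_k\le Rm\,Kq+\sum_k(1-\alpha_k)^R.$$

By Lemma 4.1(ii), the first term contributes at most $Rm\rho/T=m\rho/R$ to (D.3).

For the second term, note that $R\alpha(1-\alpha)^{R-1}\le1$ for $\alpha\in[0,1]$, because this is a binomial probability. Conditioning on the view, we get
$$\langle q,(1-\alpha_k)^R\rangle=\mathbb E_\nu\big[\alpha_k(1-\alpha_k)^R\big]\le\frac{\mathbb E_\nu[1-\alpha_k]}R=\frac\rho R.$$
So without the limit, the error is at most $\rho(1+2m/R)$.

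Now restore the limit. When $x\sim\nu$, the starting point $y$ of each trial has marginal law $\nu$. By Lemma 4.1(iii), the $R$ trials at one site make at most $2RT\,\mathrm{opt}=2R^3\,\mathrm{opt}$ nested calls in expectation. By Markov's inequality and a union bound, some site exceeds $R^4$ nested calls with probability at most $2m\,\mathrm{opt}/R$. Otherwise the limit changes nothing. Using Lemma 4.1(i),
$$\mathrm{err}\le2\,\mathrm{opt}\,(1+3m/R)\le(2+\epsilon)\,\mathrm{opt}.$$

Each call itself draws at most $T$ samples, so a site draws at most $R+(R+R^4)T=O(R^6)$. The statement about students follows from Lemma 2.3. ∎

**Proof of Theorem 4.3.** We estimate the trajectory law, transfer the guarantee, and then analyze the selection step.

*Estimation.* We recall the standard bound for the add-one estimator. If $Y\sim\mathrm{Bin}(j,p)$ with $p>0$, then
$$\mathbb E\frac1{Y+1}\le\frac1{(j+1)p}.\tag{D.4}$$
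Let $\hat p$ be the add-one estimate, from $j$ samples, of a distribution $p$ on $k$ points. Jensen's inequality and (D.4) give
$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le\log\mathbb E\sum_i\frac{p_i^2}{\hat p_i}\le\log\frac{j+k}{j+1}\le\frac k{j+1}.$$

By the chain rule, $\mathrm{KL}(\mu\|\hat\mu)$ is a sum of such divergences, one for each estimated distribution. Each is weighted by the probability $d$ that an expert episode uses that distribution, and its sample count is $\mathrm{Bin}(N,d)$. By (D.4) again, a distribution on $k$ points contributes at most $k/(N+1)$ in expectation. Summing,
$$\mathbb E\,\mathrm{KL}(\mu\|\hat\mu)\le HS(S+O)/N.$$

Write $D_j=\|\sqrt\mu-\sqrt{\hat\mu_j}\|_2$, so that $D_j^2\le\mathrm{KL}(\mu\|\hat\mu_j)$. By Markov's inequality and independence of the batches, with probability at least $1-\delta/2$ some $j$ satisfies
$$D_j^2\le2HS(S+O)/N.$$

*Transfer.* For any student $\sigma$, let $f_\sigma(\zeta)\in[0,W]$ be its expected loss on the trajectory $\zeta$. Then $\sqrt{L(\sigma)}=\|\sqrt{f_\sigma}\sqrt\mu\|_2$. If $\hat L_j$ denotes the loss under $\hat\mu_j$, the triangle inequality gives
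$$\Big|\sqrt{L(\sigma)}-\sqrt{\hat L_j(\sigma)}\Big|\le\sqrt W\,D_j\qquad\text{for every }\sigma.$$
Apply this to $\sigma_j$ and to an optimal student, with Theorem 4.2 for $\hat\mu_j$ in between. We obtain
$$\sqrt{L(\sigma_j)}\le\sqrt{(2+\epsilon/2)L^\star}+3\sqrt W\,D_j.$$

*Selection.* Let $\hat p$ be the average of $M$ i.i.d. variables in $[0,1]$ with mean $p$. The Chernoff–Hoeffding bound, together with $\mathrm{kl}(a\|p)\ge(\sqrt a-\sqrt p)^2$, gives
$$\mathbb P\big[\,|\sqrt{\hat p}-\sqrt p|\ge b\,\big]\le2e^{-Mb^2}.$$
So with probability at least $1-\delta/2$, the value of $\sqrt L$ at the selected student exceeds its minimum over the candidates by at most $2\sqrt{W\log(4J/\delta)/M}$.

Choose $N=\Theta(WHS(S+O)/(\epsilon\eta))$ and $M=\Theta(W\log(4J/\delta)/(\epsilon\eta))$, with large enough constants. Then with probability at least $1-\delta$,
$$\sqrt{L(\sigma)}\le\sqrt{(2+\epsilon/2)L^\star}+\sqrt{\epsilon\eta/6}.$$
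Squaring, and using $(a+b)^2\le(1+\epsilon/5)a^2+(1+5/\epsilon)b^2$, gives $L(\sigma)\le(2+\epsilon)L^\star+\eta$. The algorithm uses $JN+M$ episodes. ∎

**Proof of Theorem 4.4.** States are visible in training, so we may run a tabular MDP learner. For example, exploration followed by planning in the empirical model [20] returns a deterministic $\pi^E$ with $\mathrm{Reg}(\pi^E)\le\beta$, with probability at least $1-\delta/2$. It uses $\mathrm{poly}(S,A,H,1/\beta,\log(1/\delta))$ episodes and time.

Take $\beta=\eta\Delta/8$. Apply Theorem 4.3 with reward weights and parameters $\epsilon$, $\eta/2$ and $\delta/2$. By Lemma 2.2,
$$\mathrm{Reg}(\sigma)\le\beta+L(\sigma)\le\beta+(2+\epsilon)\frac{\mathrm{Reg}^\star+\beta}\Delta+\frac\eta2\le\frac{2+\epsilon}\Delta\mathrm{Reg}^\star+\eta.\qquad∎$$

## E Missing Details in Section 5

**Proof of Theorem 5.1.** We may assume $\kappa\ge1$. Fix a rational $\xi\in(0,1)$ such that $\kappa'=(\kappa+2\xi)/(1-\xi)<2$. Let $\phi$ be a formula, and let $\Gamma$ be its game from Fact B.

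*The model.* Given a graph $G=(V,E)$ with ordered vertices and at least one edge, build the following model with horizon $1+|E|$.

- The initial state consists of a uniform vertex $u$ and an independent question pair of $\Gamma$. Agent $i\in\{1,2\}$ observes $u$ and the $i$-th question. It either gives an answer or passes.
- If both agents pass, the state becomes $u$. Otherwise the process enters an absorbing state with no further reward. On entering it, the team receives $1-\Delta$ if both agents answered and $\Gamma$ accepts, and $0$ otherwise.
- Each later step belongs to one edge $e$. Agent 1 observes only $\mathbf 1\{u\in e\}$ and plays a bit, while agent 2 has a single action. The correct bit is $1$ exactly when $u$ is the larger endpoint of $e$. A wrong bit leads to the absorbing state. A correct bit at the last step earns reward $1$.

Each view is just the agent's current observation. For the version with perfect recall, assign each edge step to a new agent, and give every agent singleton action and observation spaces at the steps where it is idle. The joint spaces still have polynomial size, and the argument below is unchanged.

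The optimal expert passes and then plays the correct bits, for value $1$. Any other action has value at most $1-\Delta$. Thus the model has relative gap $\Delta$.

*If $\phi$ is satisfiable, then $\mathrm{Reg}^\star\le\Delta\,\mathrm{vc}(G)/|V|$*, where $\mathrm{vc}(G)$ is the minimum size of a vertex cover. To see this, let $I$ be a maximum independent set. At edge $e$, play $0$ on observation $0$. On observation $1$, play the correct bit for the endpoint of $e$ in $I$, if there is one. At the first step, pass if $u\in I$, and otherwise use a perfect strategy for $\Gamma$. This student earns $1$ on $I$ and $1-\Delta$ elsewhere.

*A deterministic student yields a vertex cover.* Let $U$ be the set of vertices for which the student would play a wrong bit at some edge step. The endpoints of an edge produce the same view but require different bits, so $U$ is a vertex cover.

For each $u$, the student's first step defines a strategy for $\Gamma$, after replacing passes by arbitrary answers. If all these strategies have value at most $\xi$, the student earns at most $\xi$ on each $u\in U$. In that case,
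$$\mathrm{Reg}(\sigma)\ge(1-\xi)|U|/|V|.\tag{E.1}$$

*The reduction.* Suppose the claimed algorithm exists and $\phi$ is satisfiable. Run the algorithm with $\eta=1/\lceil|V|/\xi\rceil$. There are polynomially many views, so we can fix the seed of its output, tabulate the resulting deterministic student, and evaluate that student exactly. By Markov's inequality, a random seed gives regret at most $\eta$ above the mean with probability at least $\eta/2$.

After polynomially many repetitions we therefore obtain, except with exponentially small probability, a deterministic student with
$$\mathrm{Reg}(\sigma)\le(\kappa+2\xi)\,\mathrm{vc}(G)/|V|.$$
By (E.1), this student supplies either a strategy for $\Gamma$ of value above $\xi$, or a cover of size at most $\kappa'\,\mathrm{vc}(G)$.

By Fact A and self-reducibility, a polynomial-time procedure finds a satisfying assignment of $\phi$ using an oracle for $\kappa'$-approximate vertex cover. Run this procedure with a clock, answering each query as above. Accept if we ever find a strategy for $\Gamma$ of value above $\xi$, or a satisfying assignment.

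Both certificates can be checked exactly, and neither exists when $\phi$ is unsatisfiable. When $\phi$ is satisfiable, one of them is found with high probability. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Proposition 5.2.** We may assume $\xi\le1/20$. Let $\phi_0,\phi_1$ be formulas, with games $\Gamma_0,\Gamma_1$ from Fact B.

Agent 1 first chooses a bit $b$, and nature draws a hidden question pair of $\Gamma_b$. Agent 1 then names an answer to every question of each prover, one per step, seeing only its own actions. We pad the two games to a common length. The state stores $b$, the hidden pair and the two relevant answers, so there are polynomially many states.

Agent 2 observes nothing until the last step. It then sees "?" if $\Gamma_b$ accepts, and sees $b$ otherwise. It guesses $b$. Agent 1 receives $1$ if the guess is wrong, and agent 2 receives $1$ if it is right.

Let agent 1's expert play fixed actions, and let agent 2's expert read $b$ from the state. This is a Markov Nash equilibrium of the fully observed game.

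Suppose $\phi_j$ is satisfiable and $\phi_{1-j}$ is not. Consider the student of agent 2 that guesses $j$ on "?" and otherwise repeats its observation. Agent 1's answers are independent of the hidden pair given $b$. This student therefore errs with probability at most $\xi$ against every opponent. Agent 1 can copy its expert exactly, so the expert is $\xi$-imitable.

In a $1/5$-Nash equilibrium, agent 1 receives at most $\xi+1/5$, because agent 2 could switch to this student. Every deviation of agent 1 thus receives at most $\xi+2/5\le0.45$. One such deviation chooses $b=j$ and answers $\Gamma_j$ perfectly, which forces "?". Hence agent 2's equilibrium policy guesses $j$ on "?" with probability at least $0.55$. Sampling this policy reveals $j$.

An efficient algorithm would therefore identify the satisfiable formula of a pair whenever exactly one is satisfiable. Apply it, with a clock and with repetition to reduce the error, to the two restrictions of a formula at one variable. If both restrictions are satisfiable, either answer is acceptable. Fixing the variables in turn and checking the final assignment gives $\mathsf{NP}=\mathsf{RP}$. ∎
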